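\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ba}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\title{Global Null Controllability for Non-degenerate Systems of Porous Medium Type, and Approximate Controllability for Degenerate and Random Ones, under Kalman Type Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dirichlet problem for $\pa_ty=\Delta\big((\mu+|y|^2)^{m/2}Ay\big)+Bu1_{\cO}$ in a smooth bounded domain of any dimension. Here $m>0$, $A$ is symmetric positive definite, $\cO$ is any non-empty open subset, and there may be fewer controls than equations. For $\mu>0$, the Kalman rank condition is necessary and sufficient for steering every initial state exactly to zero in any prescribed time. For $\mu\geq0$, it is necessary and sufficient for global approximate controllability in $H^{-1}$. The sufficiency results are proved for a class of odd monotone nonlinearities with superlinear power growth. If $A$ is random and additive noise is present, one deterministic control approximates in mean square any target, even one depending on $A$. For this we assume that the rank condition holds almost surely and that $A$ ranges over a compact set on which it is determined by the matrices $B^{\rm T}A^kB$. The controls come from the Borsuk--Ulam theorem, and no comparison principle for the system is needed.

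\vskip5pt
\noindent{\bf MSC (2020):} Primary: 93B05; Secondary: 35K59, 35K65, 93C20, 60H15
\end{abstract}

\section{Introduction}

The controllability problem asks whether a source term can drive an evolution from a given state to a prescribed one. For the linear system $y'=-Ay+Bu$ in $\R^d$, the answer is positive exactly when
\begin{equation}\label{kalman}
{\rm rank}\big[B\,\big|\,AB\,\big|\dots\big|\,A^{d-1}B\big]=d .
\end{equation}
The same condition governs the linear parabolic system $\pa_ty=A\Delta y+Bu1_{\cO}$, whose control acts in a subdomain $\cO$; see \cite{ABDG,LiZ} and, for measurable control sets, \cite{CL}. Much less is known when the diffusion depends on the state.

Djordjevic, Konjik, Mitrovi\'c and Novak \cite{DKMN} took up the question of large data for quasilinear systems of ODEs and SDEs, with the porous medium type model
\begin{equation}\label{ode}
y'=-A|y|^my+Bu
\end{equation}
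as the main example. They related its controllability to \eqref{kalman}, allowed random coefficients, and proposed passing to parabolic PDEs as a subject for future research. Here we treat the parabolic counterpart of \eqref{ode},
\begin{equation}\label{model}
\pa_ty=\Delta\big((\mu+|y|^2)^{m/2}Ay\big)+Bu1_{\cO},\qquad m>0,\quad\mu\geq0,
\end{equation}
and, more generally, $\pa_ty=\Delta F(y)+Bu1_\cO$ with $F$ odd, monotone and superlinear.

We first review the closest results. Null controllability of a scalar quasilinear equation with small data is due to Beceanu \cite{Be} in one dimension and to Liu and Zhang \cite{LZh} in general; see \cite{KLZ} for a recent refinement. For large data, D\'iaz and Ramos \cite{DR} proved approximate controllability of the scalar equation when $F$ is essentially linear at infinity, and disproved it for fast diffusion. Their results do not cover superlinear $F$. The one-dimensional porous medium equation is steered to zero in \cite{CDDM}, by boundary controls together with a source acting on the whole interval. Large data results for semilinear problems include \cite{CG}, on a cascade with cubic couplings, and \cite{LW}, on the cubic heat equation on an interval. Averaged and ensemble control are studied in \cite{Zu,LuZ} for linear problems and in \cite{ABS} for nonlinear ODEs. We have not found a large data result for strongly coupled systems such as \eqref{model} in the literature.

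We prove the following for symmetric positive definite $A$, in every dimension, for every $m>0$ and in every positive time.
\begin{itemize}
\item If $\mu>0$, every initial state can be steered exactly to zero if and only if \eqref{kalman} holds. The controls can be bounded independently of the initial state.
\item If $\mu\geq0$, the system is approximately controllable in $H^{-1}$ if and only if \eqref{kalman} holds.
\item If $A$ is random with compact range, satisfies \eqref{kalman} almost surely and is determined by the matrices $B^{\rm T}A^kB$, then approximate controllability holds in mean square with deterministic controls, also in the presence of additive noise.
\end{itemize}

The usual approach freezes the state in the coefficients and looks for a fixed point. We use instead the growth of the diffusivity. A very large pulse makes the system forget its initial state. Since the equation is odd, the Borsuk--Ulam theorem gives a train of pulses, at least one of them very large, after which the state is back near zero. This is a form of Coron's return method \cite{Co}, and it leads to null controllability. To reach arbitrary targets, we construct return trajectories confined to a ball by making them vanish on grids of many scales. This is related to the determining nodes of \cite{FT}. Zeros are also prescribed in \cite{LW}, by scalar one-dimensional arguments. We then show that the confined trajectories sweep any state out of the ball, as in Poincar\'e's balayage, and use this to enlarge the control region step by step. In this part the rank condition enters through the saturation method of \cite{JK,AS}.

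Section 2 contains the setting and the necessity of \eqref{kalman}. Null and approximate controllability are proved in Section 3 (Theorems \ref{T-null} and \ref{T-app}). The random system is treated in Section 4 (Theorem \ref{T-stoch}). Section 5 applies the results to a model with several species.

\section{Notions, notations, and formulation of the results}

Let $D\subset\R^N$, $N\geq1$, be a bounded connected open set with smooth boundary, and let $\cO\subset D$ be open and non-empty. We fix $m>0$ and $B\in\R^{d\times n}$, and put $p=m+2$, $p'=p/(p-1)$ and $Q_T=(0,T)\times D$. Balls are denoted by $\Ba_R(x)$, and $\Ba_R=\Ba_R(0)$. A function is called radial if it depends on $x$ only through $|x|$. We use the spaces
$$
V=L^p(D;\R^d)\subset H=H^{-1}(D;\R^d)\subset V'.
$$
The norm of $H$ is $\|\Delta z\|=\|\nabla z\|_{L^2}$ for $z\in H^1_0$, and $(\cdot,\cdot)$ is its scalar product. For $f\in L^{p'}(D;\R^d)$, we let $\Delta f\in V'$ be the functional $w\mapsto-\int_Df\cdot w$. This encodes the homogeneous Dirichlet condition. The general system is
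\begin{equation}\label{sys}
\pa_ty=\Delta F(y)+Bu1_{\cO},\qquad y(0)=y^0\in H .
\end{equation}

\begin{defin}
System \eqref{sys} is {\it null controllable} in time $T$ if for every $y^0\in H$ there is $u\in L^2(Q_T;\R^n)$ with $y(T)=0$. It is {\it approximately controllable} in time $T$ if for every $y^0\in H$ the states $y(T)$, $u\in L^2(Q_T;\R^n)$, are dense in $H$.
\end{defin}

We write $F'$ for the Jacobian matrix, which need not be symmetric. Our assumptions are:
\begin{itemize}
\item[(i)] $F\in C^1(\R^d;\R^d)$ is odd, and $F'(y)\xi\cdot\xi\geq0$ for all $y,\xi$.
\item[(ii)] There is $F_\infty\in C^1(\R^d;\R^d)$ with $F_\infty(sy)=|s|^msF_\infty(y)$ for $s\in\R$, such that $F_\infty'(y)\xi\cdot\xi>0$ for $y,\xi\neq0$ and $F'(y)-F'_\infty(y)=o(|y|^m)$ as $|y|\to\infty$.
\item[(iii)] The only subspace $E\subset\R^d$ with $\Ran B\subset E$ and $F_\infty(E)\subset E$ is $\R^d$.
\end{itemize}
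We call $F$ {\it non-degenerate} if $F'(y)\xi\cdot\xi>0$ for all $y$ and all $\xi\neq0$. Any scalar product on $\R^d$ may be used in these conditions, since a linear change of the unknown makes it Euclidean. In \eqref{model}, $A$ is always symmetric positive definite. Then (i) and (ii) hold for the product $A^{-1}y\cdot z$, with $F_\infty(y)=|y|^mAy$. Condition (iii) becomes \eqref{kalman}, and $F$ is non-degenerate when $\mu>0$.

Under (i) and (ii), $F$ is monotone, $|F(y)|\leq C(1+|y|)^{m+1}$ and $F(y)\cdot y\geq c|y|^p-C$. By the theory of monotone operators \cite[Ch.~2]{Li}, for $y(0)\in H$, $f\in L^{p'}(Q_T)$ and $g\in L^2(0,T;H)$, the equation
\begin{equation}\label{aux}
\pa_ty=\Delta(F(y)+f)+g
\end{equation}
has a unique solution in $\mathcal W=\{y\in L^p(0,T;V):\pa_ty\in L^{p'}(0,T;V')\}\subset C([0,T];H)$. The difference $r=y_1-y_2$ of two solutions satisfies
\begin{equation}\label{energy}
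\frac12\frac d{dt}\|r\|^2+\int_D\big(F(y_1)-F(y_2)+f_1-f_2\big)\cdot r=(g_1-g_2,r).
\end{equation}
In particular,
\begin{equation}\label{contr}
\|r(T)\|\leq\|r(0)\|+\|g_1-g_2\|_{L^1(0,T;H)}\qquad\text{if }f_1=f_2.
\end{equation}
We denote by $S(t)$ the semigroup corresponding to $f=g=0$.

If $F$ is non-degenerate, then $F'(y)\xi\cdot\xi\geq c(1+|y|)^m|\xi|^2$ and $|F'(y)|\leq C(1+|y|)^m$. Hence $F$ is a diffeomorphism of $\R^d$, and
\begin{equation}\label{struct}
\begin{split}
(F(y)-F(z))\cdot(y-z)&\geq c(1+|y|+|z|)^m|y-z|^2,\\
|F(y)-F(z)|&\leq C(1+|y|+|z|)^m|y-z| .
\end{split}
\end{equation}
In this case \eqref{energy} gives
\begin{align}
\|r(T)\|^2&\leq\|r(0)\|^2+C\|f_1-f_2\|_{L^q(Q_T)}^q,\quad q\in\{p',2\},&&\text{if }g_1=g_2,\label{stab}\\
\|r(t)\|&\leq Ct^{-1/m}&&\text{if }f_1=f_2,\ g_1=g_2.\label{decay}
\end{align}
The first bound follows from Young's inequality, and the second from $\frac d{dt}\|r\|^2\leq-c\|r\|^p$. The constants depend neither on time nor on the data.

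We begin with the necessity of the rank condition.

\begin{prop}\label{P-nec}
Let $T>0$ and suppose that \eqref{kalman} fails. Then \eqref{model} is not approximately controllable in time $T$. If $\mu>0$, it is not null controllable in time $T$ either.
\end{prop}

\begin{proof}
Since $A$ is symmetric, there is a unit vector $e$ with $Ae=\lambda e$ and $B^{\rm T}e=0$. The function $w=y\cdot e$ solves
$$
\pa_tw=\Delta(\alpha w),\qquad\alpha=\lambda(\mu+|y|^2)^{m/2}\geq0 .
$$
Thus $\|w(t)\|$ is non-increasing for every control, which proves the first claim.

Let $\mu>0$ and $y^0=\psi e$, where $\psi\in C_c^\infty(D)$ is non-negative and non-zero. Fix any $u\in L^2$. For the product $A^{-1}y\cdot z$, the map $F$ is the gradient of a non-negative function. Testing the spectral Galerkin approximations with their time derivatives therefore gives $\pa_ty\in L^2(0,T;H)$. Hence $F(y)\in L^2(0,T;H_0^1)$ and $y\in L^{2m+2}(Q_T)$. As $\alpha$ is a Lipschitz function of $F(y)$, we have $0\leq\alpha-\lambda\mu^{m/2}\in L^2(0,T;H^1_0)$. By mollification we find smooth $\alpha_k\geq\lambda\mu^{m/2}$, bounded in $L^2(0,T;H^1)$, which converge to $\alpha$ in $L^{(2m+2)/m}(Q_T)$.

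Let $w_k$ be the smooth solution of the Dirichlet problem $\pa_tw_k=\Delta(\alpha_kw_k)$, $w_k(0)=\psi$. It is positive in $D$ for $t>0$. The energy identity in $H^{-1}$ yields
$$
\|w(T)-w_k(T)\|^2\leq C\|(\alpha-\alpha_k)w\|_{L^2(Q_T)}^2\to0 .
$$
Take $\zeta\in C_c^\infty(\{\psi>0\})$ with $\int\zeta^2=1$, and put $h=\nabla\log w_k$. Then
$$
\frac d{dt}\int\zeta^2\log w_k=\int(\alpha_kh+\nabla\alpha_k)\cdot(\zeta^2h-2\zeta\nabla\zeta)\geq-C\int\big(\alpha_k+|\nabla\alpha_k|^2\big).
$$
By Jensen's inequality, $\int\zeta^2w_k(T)\geq c>0$ for all $k$. Therefore $w(T)\neq0$.
\end{proof}

Together with Theorems \ref{T-null} and \ref{T-app} below, this gives the main result for the deterministic model.

\begin{cor}\label{C-main}
Let $A$ be symmetric positive definite, $m>0$ and $T>0$. For $\mu>0$, system \eqref{model} is null controllable in time $T$ if and only if \eqref{kalman} holds. For $\mu\geq0$, it is approximately controllable in time $T$ if and only if \eqref{kalman} holds.
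\end{cor}

\begin{rem}
We do not use the results of \cite{DKMN}. Controllability of all the frozen systems, which is the hypothesis of \cite[Theorem 3.1]{DKMN}, does not by itself imply global controllability. Consider $y'=-A(y)y+Bu$ with
$$
A(y)=\begin{pmatrix}1&\beta(y)\\ \beta(y)&1\end{pmatrix}\geq0,\qquad\beta(y)=\frac1{1+y_1^2},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.
$$
For continuous $v$ we have $e^{-\int_0^tA(v)}B=e^{-t}(\cosh\theta,-\sinh\theta)^{\rm T}$, where $\theta=\int_0^t\beta(v)$ is strictly increasing. So all the frozen Gramians are invertible. Yet $y_2'=-y_2-y_1/(1+y_1^2)$, and no control can take the state out of the strip $|y_2|\leq1/2$.
\end{rem}

\section{A control problem for the nonlinear system of PDEs}

We prove the following two theorems.

\begin{thm}\label{T-null}
Let $F$ satisfy (i) and (ii), be non-degenerate, and be of class $C^2$ near $0$. Assume that \eqref{kalman} holds with $A=F'(0)$. Then for every $T>0$ there is $C_T$ with the following property. For every $y^0\in H$ there is a control with $\|u\|_{L^\infty(Q_T)}\leq C_T$ such that the solution of \eqref{sys} satisfies $y(T)=0$.
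\end{thm}

\begin{thm}\label{T-app}
Assume (i), (ii) and (iii). For all $T,\eps>0$ and $y^T\in H$ there is $u\in C_c^\infty((0,T)\times\cO;\R^n)$ such that the solution of \eqref{sys} satisfies $\|y(T)-y^T\|<\eps$ for every $y^0\in H$.
\end{thm}

The first lemma removes the degeneracy from Theorem \ref{T-app}.

\begin{lem}\label{L-reg}
Let $F$ satisfy (i) and (ii), and let $0<\delta\leq1$. The map $F_\delta(y)=F(y)+\delta y(1+|y|^2)^{-1/2}$ is non-degenerate and satisfies (i) and (ii) with the same $F_\infty$. If $y$ and $y_\delta$ solve \eqref{sys} for $F$ and $F_\delta$ with the same $y^0$ and $u$, then $\|y(T)-y_\delta(T)\|^2\leq C\delta T$, with $C$ independent of $\delta$, $y^0$ and $u$.
\end{lem}

\begin{proof}
The first claim is immediate. Put $M=(F(y)-F(y_\delta))\cdot(y-y_\delta)\geq0$. Applying \eqref{struct} to $F_1$, we get $M\geq c|y-y_\delta|^p-2|y-y_\delta|\geq|y-y_\delta|-C$. Since $y_\delta$ solves \eqref{aux} with $|f|\leq\delta$, identity \eqref{energy} gives
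$$
\frac12\frac d{dt}\|y-y_\delta\|^2\leq\int_D(\delta|y-y_\delta|-M)\leq C\delta.\qedhere
$$
\end{proof}

{\it In the rest of this section, $F$ satisfies (i) and (ii) and is non-degenerate.}

\begin{lem}\label{L-comp}
{\rm(a)} For $t>0$, the set $S(t)H$ is relatively compact in $H$.

{\rm(b)} If $y_k\rightharpoonup y$ in $H$ and $\eps>0$, there is $t\in(0,\eps)$ such that $\|S(t)y_k-y\|<\eps$ for infinitely many $k$.
\end{lem}

\begin{proof}
Let $y_k\rightharpoonup y$. By \eqref{energy}, the functions $S(\cdot)y_k$ are bounded in $\mathcal W$. This space embeds continuously in $C([0,T];H)$ and, by the Aubin--Lions lemma, compactly in $L^p(0,T;H)$. So a subsequence converges to some $w$ weakly in $\mathcal W$, and strongly in $H$ at almost every time. Since $w$ is continuous and $w(0)=y$, (b) follows. By \eqref{contr}, the subsequence converges at every positive time. As $S(t/2)H$ is bounded by \eqref{decay}, this proves (a).
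\end{proof}

Fix a non-zero $\chi\in C_c^\infty(\cO)$ with $\chi\geq0$, and $b\in\R^n$ with $Bb\neq0$. Such $b$ exists under the hypotheses of either theorem. The function $\psi=(-\Delta)^{-1}\chi$ is positive in $D$, and $\bar y_\lambda=F^{-1}(\lambda\psi Bb)$ is a steady state for the control $\lambda\chi b$.

\begin{lem}\label{L-sync}
Every solution of \eqref{sys} with $u=\lambda\chi b$ satisfies $\|y(t)-\bar y_\lambda\|\leq Ct^{-1/m}e^{-\kappa_\lambda t}$. Here $C$ is independent of $\lambda$ and $y^0$, $\kappa_\lambda$ is independent of $y^0$, and $\kappa_\lambda\to\infty$ as $|\lambda|\to\infty$.
\end{lem}

\begin{proof}
Put $r=y-\bar y_\lambda$ and $\alpha=(1+|\bar y_\lambda|)^m$. Choose $s\in(1,2)$ with $L^s\subset H$. By H\"older's inequality,
$$
\|r\|^2\leq C\|1/\alpha\|_{L^{s/(2-s)}}\int_D\alpha|r|^2 .
$$
The norm of $1/\alpha$ tends to $0$ by dominated convergence. So \eqref{energy} and \eqref{struct} give $\frac d{dt}\|r\|^2\leq-4\kappa_\lambda\|r\|^2$ with $\kappa_\lambda\to\infty$. Use this on $[t/2,t]$, and \eqref{decay} on $[0,t/2]$.
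\end{proof}

We also need local null controllability from a neighbourhood of zero in the weak space $H$. We obtain it by an iteration of Lebeau--Robbiano type \cite{LR}.

\begin{lem}\label{L-loc}
Under the assumptions of Theorem \ref{T-null}, for every $T>0$ there is $\delta>0$ such that each $y^0$ with $\|y^0\|\leq\delta$ can be steered to $0$ in time $T$ by a control with $|u|\leq1$.
\end{lem}

\begin{proof}
Put $A_0=F'(0)$. Let $\Pi_\Lambda$ be the projection onto the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $\Lambda^2$, where $\Lambda\geq1$. The spectral inequality \cite{LR,LeZ} states that $\int\chi|w|^2\geq e^{-C\Lambda}\int|w|^2$ for $w\in\Ran\Pi_\Lambda$. Thus $\Pi_\Lambda\chi\Pi_\Lambda$ has an inverse of norm at most $e^{C\Lambda}$ on this range.

The Gramian $\int_0^se^{-tA_0}BB^{\rm T}e^{-tA_0^{\rm T}}dt$ is analytic in $s$ and invertible for $s>0$. Its inverse is therefore bounded by $Cs^{-C}$ on $(0,1]$. After rescaling time, we see that for each eigenvalue $\lambda\leq\Lambda^2$ the system $\ell'=-\lambda A_0\ell+B\tilde u$ can be steered to zero in time $\Lambda^{-2}$ with $|\tilde u|\leq C\Lambda^C|\ell(0)|$. Assemble these controls into $\tilde u(t)\in\Ran\Pi_\Lambda$, and set $u=\chi(\Pi_\Lambda\chi\Pi_\Lambda)^{-1}\tilde u$. The solution of $\pa_t\ell=A_0\Delta\ell+Bu$ then satisfies
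\begin{equation}\label{low}
\Pi_\Lambda\ell(\Lambda^{-2})=0,\qquad\sup_t\|\Delta^Nu(t)\|_{L^2}\leq e^{C_1\Lambda}\|\ell(0)\|_{L^2}.
\end{equation}

Now let $\|y^0\|\leq\delta$ with $\delta$ small. Put $L=\log(1/\delta)$, $\beta=1/(16N)$ and $\Lambda=L/(8C_1)$. By \eqref{energy}, the free solution reaches within time $1/L$ a state $y^1$ with $\|y^1\|_{L^2}\leq C\delta L^{1/2}$. Restart time there and take $\ell(0)=\Pi_{\delta^{-\beta}}y^1$. Then
$$
\|y^1-\ell(0)\|\leq C\delta^{1+\beta}L^{1/2},\qquad\|\Delta^N\ell(0)\|_{L^2}\leq C\delta^{7/8}L^{1/2}.
$$
Apply to both $\ell$ and $y$ the control from \eqref{low}, followed by the zero control for a time $C_2/L$. The linear semigroup is a contraction on the domain of $\Delta^N$, which embeds in $L^\infty$. Hence $|\ell|+|u|\leq\delta^{3/4}$ throughout. During the last period $\ell$ decays by the factor $e^{-c\Lambda^2C_2/L}$, which is at most $\delta$ for a suitable constant $C_2$.

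The function $\ell$ solves \eqref{aux} with $f=A_0\ell-F(\ell)=O(\delta^{3/2})$. By \eqref{stab} with $q=2$, the final state $y$ satisfies
$$
\|y\|\leq C\delta^{1+\beta}L^{1/2}+C\delta^{3/2}\leq\delta^{1+\beta/2}.
$$
This step takes a time at most $C/L$. Repeat it with $\delta_k=\delta^{(1+\beta/2)^k}$. The total time is at most $C/L$, which is less than $T$ for small $\delta$. By continuity in $H$, the state vanishes at the limiting time. We put $u=0$ afterwards.
\end{proof}

We use the Borsuk--Ulam theorem in the following form \cite[\S4]{De}. {\it If $\mathcal U\subset\R^J$ is a bounded, open, symmetric neighbourhood of $0$ and $J'<J$, then every continuous odd map $\pa\mathcal U\to\R^{J'}$ has a zero.}

\begin{proof}[Proof of Theorem \ref{T-null}]
Let $\delta$ be given by Lemma \ref{L-loc} for the time $T/2$. By Lemma \ref{L-comp}(a), there is an orthogonal projection $\Pi$ of $H$, of finite rank $J-1$, such that $\|w-\Pi w\|\leq\delta/2$ for $w\in S(T/4)H$. Divide $[0,T/4]$ into $J$ equal intervals. By Lemma \ref{L-sync}, there is $\lambda>0$ such that each of the controls $\pm\lambda\chi b$, applied on one such interval, maps $H$ into a set of diameter at most $\delta/2$.

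For $\xi\in\R^J$, let $u_\xi=\xi_j\chi b$ on the $j$-th interval and $u_\xi=0$ on $(T/4,T/2]$. Let $y_\xi$ be the corresponding solution starting from $0$. The map $\xi\mapsto\Pi y_\xi(T/2)$ is continuous and odd, so it vanishes at some $\xi$ with $\max_j|\xi_j|=\lambda$. For this $\xi$ we have $\|y_\xi(T/2)\|\leq\delta/2$.

Let $y$ have the control $u_\xi$ and an arbitrary initial state. At the end of an interval with $|\xi_j|=\lambda$ we have $\|y-y_\xi\|\leq\delta/2$, and by \eqref{contr} this persists. Hence $\|y(T/2)\|\leq\delta$, and Lemma \ref{L-loc} finishes the proof.
\end{proof}

We turn to Theorem \ref{T-app}. Let $X\subset H$ be a linear subspace. We write $y^0\to_Xy^1$ if for every $\eps>0$ there are $T<\eps$ and a step function $g:[0,T]\to X$ such that the solution of $\pa_ty=\Delta F(y)+g$, $y(0)=y^0$, satisfies $\|y(T)-y^1\|<\eps$.

This relation is reflexive. By \eqref{contr}, it is transitive and closed in $H\times H$. By Lemma \ref{L-comp}(b), it already holds if $y^1$ is a {\it weak} limit of states reached in times tending to zero. In particular, $\{y^1:y^0\to_Xy^1\}$ is weakly sequentially closed. We define
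$$
G(X)=\{g\in H:\ y\to_Xy+sg\ \text{ for all }y\in H,\ s\in\R\},
$$
which is a closed linear subspace of $H$. The next lemma is the saturation method \cite{JK,AS} in our setting.

\begin{lem}\label{L-sat}
{\rm(a)} $X\subset G(X)$.

{\rm(b)} If $X'\subset G(X)$ is a subspace, then $y^0\to_{X'}y^1$ implies $y^0\to_Xy^1$. Hence $G(X')\subset G(X)$.

{\rm(c)} If $g\in G(X)\cap C_c^1(D;\R^d)$, then $\Delta F_\infty(g)\in G(X)$.
\end{lem}

\begin{proof}
(a) We claim that the source $g/T$ on $[0,T]$ produces $y(T)\to y^0+g$ as $T\to0$. By \eqref{contr}, it suffices to check this for $y^0,g\in V$. The function $q=y^0+tg/T$ solves \eqref{aux} with the same source and $f=-F(q)$. So \eqref{stab} gives $\|y(T)-q(T)\|^2\leq CT$.

(b) Let $y$ be the solution on $[0,T]$ with a constant source $g$. Starting from $y(0)$, apply alternately $S(T/k)$ and the translation by $Tg/k$, $k$ times each. We claim that the result tends to $y(T)$ as $k\to\infty$. By \eqref{contr}, it suffices to check this for $g\in V$. Put $q_k(t)=y(t)-(t-jT/k)g$ on $[jT/k,(j+1)T/k)$, and $q_k(T)=y(T)$. This function has jumps $Tg/k$. Between them it solves \eqref{aux} with no source and $f=F(y)-F(q_k)$, which tends to $0$ in $L^{p'}(Q_T)$. Summing \eqref{stab} over the subintervals proves the claim. If $g\in G(X)$, each translation can be performed with arbitrary accuracy in an arbitrarily short time. This proves (b).

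(c) Let $y^0\in V$. Translate by $\lambda g$, apply $S(\lambda^{-m-1})$, and translate back. We show that the result tends to $y^0+\Delta F_\infty(g)$ as $\lambda\to\infty$. By (ii), $h_\lambda=\lambda^{-m-1}F(\lambda g)\to F_\infty(g)$ in $H_0^1$. For $w\in V$, the function $q=y^0+\lambda g+t\lambda^{m+1}w$ solves
$$
\pa_tq=\Delta(F(q)+f)+\lambda^{m+1}(w-\Delta h_\lambda),\qquad f=F(\lambda g)-F(q).
$$
For $t\leq\lambda^{-m-1}$, \eqref{struct} gives $\|f(t)\|_{L^{p'}}\leq C_w\lambda^m$. Since $mp'-m-1=-1/(m+1)$, estimates \eqref{contr} and \eqref{stab} yield
$$
\big\|S(\lambda^{-m-1})(y^0+\lambda g)-\lambda g-y^0-w\big\|\leq C_w\lambda^{-1/(2m+2)}+\|w-\Delta h_\lambda\| .
$$
Let $\lambda\to\infty$, and then $w\to\Delta F_\infty(g)$ in $H$. We obtain $y^0\to_Xy^0+\Delta F_\infty(g)$, and by closedness this holds for all $y^0\in H$. Replacing $g$ by its real multiples gives (c).
\end{proof}

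Put $X_0=\{Bh:h\in C_c^\infty(\cO;\R^n)\}$. For an open set $O\subset D$, put $X(O)=\Delta C_c^\infty(O;\R^d)$.

\begin{lem}\label{L-kal}
If (iii) holds, then $X(\cO)\subset G(X_0)$.
\end{lem}

\begin{proof}
Let $E$ be the space of all $e\in\R^d$ such that $e\Delta\varphi\in G(X_0)$ for every $\varphi\in C_c^\infty(\cO)$. It contains $\Ran B$. For $e\in E$, Lemma \ref{L-sat}(c) gives $F_\infty(e)\Delta(|\Delta\varphi|^m\Delta\varphi)\in G(X_0)$.

The functions $|\Delta\varphi|^m\Delta\varphi$ span a dense subspace of $H^1_0(\cO)$. Indeed, choose a radial $k\in C_c^\infty(\Ba_1)$ with $\int k=0$ and $\int|k|^mk=1$. Then $k=\Delta\varphi_0$ for some $\varphi_0\in C_c^\infty(\Ba_1)$. Using translates and dilates of $\varphi_0$, we see that the closed span contains the fine mollifications, with kernel $|k|^mk$, of any function in $C_c^\infty(\cO)$. Hence $F_\infty(e)\in E$, and $E=\R^d$ by (iii).
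\end{proof}

It remains to prove that $G(X(\cO))=H$. The main tool is a family of return trajectories that stay inside a ball and have large diffusivity near a given sphere.

\begin{prop}\label{P-loop}
Let $\overline{\Ba_R}\subset D$, $0<\rho_0<R$ and $r_0>0$. There are $c_0>0$, times $T_k\to0$ and bounded radial functions $Y_k$ on $Q_{T_k}$, supported in $\Ba_R$, such that:
\begin{itemize}
\item[(a)] $Y_k$ solves \eqref{aux} with $g=0$ and $f=f_k+e_k$, where $f_k$ is bounded and supported in $\Ba_{r_0}$, and $\|e_k\|_{L^{p'}(Q_{T_k})}\to0$;
\item[(b)] $Y_k(0)=0$ and $\|Y_k(T_k)\|\to0$;
\item[(c)] $\displaystyle\int_0^{T_k}\inf_{||x|-\rho_0|\leq c_0}|Y_k(t,x)|^m\,dt\geq c_0$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $\eta\in(0,1/8)$ with $3\eta\rho_0<r_0$ and $(1+2\eta)\rho_0<R$. We first work with the Dirichlet problem in $\cA=\{\eta<|x|<3\}$. Fix a non-zero radial $\chi_1\geq0$ in $C_c^\infty(\{\eta<|x|<2\eta\})$ and a unit vector $e\in\R^d$. For $T\in(0,1)$ and $J\in\mathbb N$, put $K=(J/T)^{1/m}$. Constants below do not depend on $T$ or $J$.

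For $\xi\in\R^J$, let $Y=Y_\xi$ solve $\pa_tY=\Delta F(Y)+g$, $Y(0)=0$, on $[0,2T]\times\cA$, where
$$
g=K^{m+1}\xi_j\chi_1e\quad\text{for }(j-1)T/J<t\leq jT/J,\qquad g=0\quad\text{for }t>T .
$$
By uniqueness, $Y$ is radial and is odd in $\xi$. Put $v=F(Y)$.

\smallskip
{\it Step 1: regularity and global bounds.}
Extend $Y$ and $g$ by zero to $t<0$, and compare $Y$ with its time translates in \eqref{energy}. Since $g$ has bounded variation in time, we get $\pa_tY\in L^\infty_tH^{-1}\cap L^2_tL^2$. Thus $v\in L^\infty_tH_0^1\cap L^2_tH^2$. Being radial, $v$ is bounded. Hence so is $Y$, and $\pa_tv=F'(Y)(\Delta v+g)\in L_t^2L^2$. In particular $v\in C_tH_0^1$, and the computations below are justified. By \eqref{struct}, for $r<r'$,
\begin{equation}\label{holder}
|Y(t,r)-Y(t,r')|^{m+1}\leq C|r-r'|^{1/2}\|\nabla v(t)\|_{L^2(r<|x|<r')}.
\end{equation}

Put $a(t)=\|\nabla v\|_{L^2}$, $\cE=\int(1+|Y|)^m|\Delta v|^2$ and $\gamma=m/(m+1)$. We have $|v|\leq Ca$, and $(1+|Y|)^m$ is comparable to $(1+|v|)^\gamma$. So $a^2=-\int v\cdot\Delta v\leq C\cE^{1/2}a^{1-\gamma/2}$, that is, $\cE\geq ca^{2+\gamma}$. Therefore
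$$
(a^2)'=-2\int F'(Y)(\Delta v+g)\cdot\Delta v\leq-ca^{2+\gamma}+C\|g(t)\|_{L^\infty}^2(1+a)^\gamma .
$$
Since $a(0)=0$ and $g=0$ on $(T,2T]$, it follows that
\begin{equation}\label{glob}
\sup_ta(t)\leq C(1+|\xi|_\infty K^{m+1}),\qquad a(2T)\leq CT^{-1/\gamma}.
\end{equation}
By \eqref{contr}, \eqref{holder} and \eqref{glob}, the map $\xi\mapsto Y_\xi$ is continuous into $C([0,2T]\times\overline\cA)$. We put
$$
\cN(\xi)=\max\{|Y_\xi(t,x)|:\ 0\leq t\leq2T,\ 1\leq|x|\leq3\}.
$$

{\it Step 2: a large pulse is felt at a distance.}
Let $\psi_1>0$ solve $-\Delta\psi_1=\chi_1$ in $H^1_0(\cA)$. On the $j$-th time interval, $\bar Y=F^{-1}(K^{m+1}\xi_j\psi_1e)$ is a steady state. So \eqref{decay} gives $\|Y(jT/J)-\bar Y\|_{H^{-1}(\cA)}\leq CK$. If $\xi_j=\pm\Lambda$ with $\Lambda$ large, then by \eqref{struct}
$$
\pm\bar Y\cdot e=\frac{\bar Y\cdot F(\bar Y)}{|F(\bar Y)|}\geq c|\bar Y|\geq c\Lambda^{1/(m+1)}K\qquad\text{for }1\leq|x|\leq2.
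$$
Testing with a fixed non-negative function supported in this shell, we find a constant $\Lambda$ such that
\begin{equation}\label{flood}
\cN(\xi)>K\qquad\text{whenever }|\xi|_\infty=\Lambda .
\end{equation}
From now on $|\xi|_\infty\leq\Lambda$. By \eqref{glob}, $|Y|\leq C_0K$ everywhere, with $C_0\geq1$.

\smallskip
{\it Step 3: a local modulus of continuity.}
For every $\eps\in(0,1)$ there is $c_\eps>0$ with the following property. Suppose that $M\geq1$, $1/2\leq\rho<\rho+w\leq2$, and $|Y|\leq M$ for $|x|\geq\rho$ and all $t$. Then
\begin{equation}\label{modulus}
|Y(t,r)-Y(t',r')|\leq\eps M\quad\text{if }r,r'\geq\rho+w,\ \ |r-r'|\leq c_\eps w^2,\ \ |t-t'|\leq c_\eps w^4M^{-m}.
\end{equation}

To see this, take a radial cut-off $0\leq\zeta\leq1$ that vanishes for $|x|\leq\rho$, equals $1$ for $|x|\geq\rho+w$, and satisfies $|\nabla\zeta|\leq C/w$. Put
$$
a_1=\int\zeta^4|\nabla v|^2\leq a_2=\int\zeta^2|\nabla v|^2,\qquad\cE_1=\int\zeta^4(1+|Y|)^m|\Delta v|^2 .
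$$
Since $g=0$ on the support of $\zeta$, integration by parts and Young's inequality give
$$
a_1'\leq-c\cE_1+CM^mw^{-2}a_2,\qquad a_2\leq CM^{p/2}\cE_1^{1/2}+Cw^{-2}M^{2m+2}.
$$
Suppose that $a_1\geq C_3w^{-2}M^{2m+2}$ with $C_3$ large. The second inequality gives $\cE_1\geq cC_3M^mw^{-2}a_2$, and the first then gives $a_1'\leq0$. As $a_1(0)=0$, we conclude that
$$
\|\nabla v(t)\|_{L^2(|x|\geq\rho+w)}\leq CM^{m+1}/w\qquad\text{for all }t.
$$
By \eqref{holder}, in this region $Y(t,\cdot)$ varies by at most $\eps M/4$ over radial distances $h=c'_\eps w^2$. Let $\varphi\geq0$ be radial with integral $1$, compactly supported in this region within radial distance $h$ of $r$, and such that $\|\nabla\varphi\|_{L^2}\leq Ch^{-3/2}$. Then $\int Y\varphi$ is within $\eps M/4$ of $Y(t,r)$, and
$$
\Big|\frac d{dt}\int Y\varphi\Big|=\Big|\int\nabla v\,\nabla\varphi\Big|\leq C_\eps M^{m+1}w^{-4}.
$$
This proves \eqref{modulus}.

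\smallskip
{\it Step 4: choice of the pulses.}
Let $\vartheta\in(0,1)$. For $i\geq0$ put
$$
M_i=2^{-i}\vartheta K,\qquad w_i=\frac{\eta}{2(i+1)^2},\qquad\varrho_0=1,\qquad\varrho_{i+1}=\varrho_i+w_i<1+\eta .
$$
For each $i$ with $M_i\geq1$, choose a grid in $[0,2T]\times[\varrho_{i+1},3]$ with the mesh sizes in \eqref{modulus} for $\eps=1/2$, $M=M_i$ and $w=w_i$. Since $TK^m=J$, the total number of grid points is at most
$$
C\sum_{i:\,M_i\geq1}w_i^{-6}(1+TM_i^m)\leq C(1+\log K)^{13}+C_4\vartheta^mJ,
$$
with $C$ and $C_4$ independent of $\vartheta$. By \eqref{holder} and \eqref{glob}, there is also a finite subset of $\{2T\}\times[\eta,3]$, independent of $J$ and $\xi$, such that $|Y(2T)|\leq T$ whenever $Y$ vanishes on it. Let $\Gamma$ be the union of this set and the grids.

Fix $\vartheta$ with $dC_4\vartheta^m<1/2$; it does not depend on $T$. Then take $J$ so large that $d\,\#\Gamma<J$ and $\vartheta K>2$. Consider
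$$
\mathcal U=\{\xi\in\R^J:\ |\xi|_\infty<\Lambda,\ \cN(\xi)<\vartheta K\}.
$$
By \eqref{flood}, $\cN=\vartheta K$ on $\pa\mathcal U$. By the Borsuk--Ulam theorem, there is $\xi\in\pa\mathcal U$ such that $Y=Y_\xi$ vanishes on $\Gamma$. If $M_i\geq1$ and $|Y|\leq M_i$ for $|x|\geq\varrho_i$, then \eqref{modulus} gives $|Y|\leq M_{i+1}$ for $|x|\geq\varrho_{i+1}$. By induction and the choice of $\Gamma$,
\begin{equation}\label{conf}
|Y|\leq1\quad\text{for }|x|\geq1+\eta,\qquad\quad|Y(2T)|\leq T\quad\text{in }\cA .
\end{equation}

On the other hand, $|Y(t_*,r_*)|=\vartheta K$ for some $t_*$ and some $r_*\in[1,1+\eta)$. Apply \eqref{modulus} with $M=C_0K$, $\rho=1/2$, $w=1/4$ and $\eps=\vartheta/(2C_0)$. For a constant $c\in(0,1/4)$ we obtain
\begin{equation}\label{active}
|Y|\geq\vartheta K/2\quad\text{for }||x|-r_*|\leq c,\ \text{ during a time interval of length }cK^{-m}.
\end{equation}
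By \eqref{conf}, this shell lies in $\{3/4<|x|<1+\eta\}$.

\smallskip
{\it Step 5: cut-off and dilation.}
Put $U(t)=\int_0^tv\,ds$, so that $\Delta U=Y$ for $2\eta<|x|<3$. By \eqref{conf}, $|U|\leq CT$ for $|x|\geq1+\eta$. Since $\Delta U=Y$ is a linear ODE in the radius, \eqref{conf} also gives
$$
|\nabla U|\leq C\quad\text{for }|x|\geq1+\eta,\qquad\quad|U(2T)|+|\nabla U(2T)|\leq CT\quad\text{for }|x|>2\eta .
$$
Take a radial $\zeta\in C_c^\infty(\{2\eta<|x|<1+2\eta\})$ equal to $1$ on the shell $3\eta\leq|x|\leq1+\eta$. Put $\tilde Y=\Delta(\zeta U)$. Then $\tilde Y(0)=0$, $\|\nabla(\zeta U)(2T)\|_{L^2}\leq CT$, and
$$
\pa_t\tilde Y=\Delta(F(\tilde Y)+f),\qquad f=\zeta v-F(\tilde Y).
$$
On that shell, $\tilde Y=Y$ and $f=0$. So $f$ is the sum of a bounded function supported in $\overline{\Ba_{3\eta}}$ and a function supported in $\{1+\eta\leq|x|\leq1+2\eta\}$. The latter is bounded independently of $T$, so its norm in $L^{p'}$ over $[0,2T]$ tends to $0$ with $T$.

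Finally, take $T=1/k$ and $\lambda=\rho_0/r_*\in[\rho_0/2,\rho_0]$. Put $Y_k(t,x)=\tilde Y(t/\lambda^2,x/\lambda)$ and $T_k=2\lambda^2/k$. Properties (a) and (b) follow from the above, and (c) follows from \eqref{active}.
\end{proof}

In the absence of a comparison principle, the next lemma will show that a perturbation of $Y_k$ which dissipates little energy keeps certain of its maxima. It is a one-dimensional form of the tangent line argument behind the parabolic Aleksandrov--Bakel'man estimate \cite{Tso}.

\begin{lem}\label{L-abp}
Let $I$ and $\Sigma$ be compact intervals. Let $q\in C([0,T]\times I)$ be real valued, with $q_t\in L^{p'}$ and $q_{ss}\in L^p$. Suppose that $q(t,s)-\sigma s<\kappa$ for all $t\in[0,T]$, $s\in\pa I$ and $\sigma\in\Sigma$. Put $M(t,\sigma)=\max\{\kappa,\max_{s\in I}(q(t,s)-\sigma s)\}$. Then, for every $t\in[0,T]$,
$$
\int_\Sigma|M(t,\sigma)-M(0,\sigma)|\,d\sigma\leq\int_0^T\!\!\int_I|q_t||q_{ss}| .
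$$
\end{lem}

\begin{proof}
Shrinking $I$ slightly changes neither $M$ nor the hypothesis. By mollifying on a slightly smaller rectangle and passing to the limit, we may therefore assume that $q$ is smooth. Then $M$ is Lipschitz. At a point where $M$ is differentiable, either $M=\kappa$ and $M_t=0$, or $M_t=q_t(t,s)$ for an interior maximizer $s$. At such a maximizer $q_s(t,s)=\sigma$. Hence
$$
|M_t(t,\sigma)|\leq\sum_{s:\,q_s(t,s)=\sigma}|q_t(t,s)| .
$$
By the area formula, the integral of the right-hand side in $\sigma$ is at most $\int_I|q_t||q_{ss}|\,ds$. Integrate in time.
\end{proof}

For a ball $\Ba$ with $\overline\Ba\subset D$, let $H_\Ba=\Delta H^1_0(\Ba;\R^d)$, where functions are extended by zero to $D$. This is a closed subspace of $H$. Its orthogonal complement consists of the distributions that vanish in $\Ba$. We denote by $P_\Ba$ the orthogonal projection onto this complement.

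\begin{prop}\label{P-sweep}
Let $O\subset D$ be open, $x_0\in O$, $\Ba=\Ba_R(x_0)$ and $\overline\Ba\subset D$. Then $y^0\to_{X(O)}P_\Ba y^0$ for every $y^0\in H$.
\end{prop}

\begin{proof}
The set $\mathcal S=\{y\in y^0+H_\Ba:\ y^0\to_{X(O)}y\}$ contains $y^0$ and is weakly sequentially closed. So it has an element $y^*=\Delta z^*$ of minimal norm. It suffices to show that $y^*=0$ in $\Ba$, for then $y^*=P_\Ba y^0$.

\smallskip
{\it Step 1: spherical means.}
Let $x_1\in O\cap\Ba$ and $R_1=R-|x_1-x_0|$. If $N=1$, we also require $z^*$ to be differentiable at $x_1$, which excludes a null set. In Steps 1--3 we take $x_1$ as the origin, and we prove that the mean of $z^*$ over $\{|x|=\rho\}$ is constant for $0<\rho\leq R_1$.

For a unit vector $e\in\R^d$, let $[z]$ be the mean of $z\cdot e$ over $\{|x|=\rho\}$. We regard it as a function of
$$
s=-\int_\rho^{R_1}\varrho^{1-N}d\varrho .
$$
For $N\geq2$, $s$ ranges over $(-\infty,0]$. For $N=1$, we extend $[z]$ evenly to $\rho\in[-R_1,R_1]$, so that $s\in[-2R_1,0]$. In both cases
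\begin{equation}\label{means}
\int[z]_s^2\,ds\leq C\|\nabla z\|_{L^2}^2,\qquad[z]_{ss}=\rho^{2N-2}[\Delta z].
\end{equation}

Suppose that the mean of $z^*$ is not constant. For suitable $e$, $s_1$ and $\kappa$, the function $q^*=[z^*]$ satisfies $q^*(s_1)>\kappa>q^*(0)$. Choose a compact interval $\Sigma\subset(-\infty,0)$ of positive length such that $q^*(s_1)-\sigma s_1>\kappa$ for $\sigma\in\Sigma$. Next choose $a<s_1$ such that
\begin{equation}\label{left}
[z](a)-\sigma a\leq[z](0)\qquad\text{whenever }\sigma\in\Sigma\text{ and }\|\nabla z\|_{L^2}\leq\|y^*\| .
\end{equation}
For $N\geq2$ any sufficiently negative $a$ will do, because \eqref{means} gives $[z](a)\leq[z](0)+C|a|^{1/2}$. For $N=1$ take $a=-2R_1$.

Put $I=[a,0]$ and $M^*(\sigma)=\max_I(q^*(s)-\sigma s)$. The function $M^*$ is convex, and $M^*>\kappa$ on $\Sigma$. Let $\sigma_0$ be an interior point of $\Sigma$ where $M^*$ is differentiable. The only maximizer for $\sigma_0$ is then $s_0=-(M^*)'(\sigma_0)$, and it is interior to $I$ by \eqref{left}. The corresponding radius $\rho_0$ lies in $(0,R_1)$. For $N=1$ this uses that $q^*$ is even in $\rho$, has zero derivative at $\rho=0$, and that $\sigma_0<0$.

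\smallskip
{\it Step 2: the dissipation tends to zero.}
Take $Y_k$ from Proposition \ref{P-loop} for $R_1$, $\rho_0$ and an $r_0$ with $\overline{\Ba_{r_0}}\subset O$. Let $y_k$ solve the same equation as $Y_k$, with $y_k(0)=y^*$. Put
$$
r_k=y_k-Y_k=\Delta z_k,\qquad j_k=F(y_k)-F(Y_k),\qquad\delta_k=\iint_{Q_{T_k}}j_k\cdot r_k .
$$
Then $\pa_tz_k=j_k$. By \eqref{energy}, $\|r_k(t)\|\leq\|y^*\|$ and $2\delta_k=\|y^*\|^2-\|r_k(T_k)\|^2$. Outside $\Ba_{R_1}$ we have $Y_k=0$, and so $|j_k|^{p'}\leq C(1+j_k\cdot r_k)$ there. By H\"older's inequality in time,
\begin{equation}\label{frozen}
\sup_t\|z_k(t)-z^*\|_{L^{p'}(D\setminus\Ba_{R_1})}\leq CT_k^{1/p}\to0 .
\end{equation}

Pass to a subsequence with $r_k(T_k)\rightharpoonup\hat y$. By \eqref{frozen}, $\hat y\in y^*+H_\Ba$. By Proposition \ref{P-loop}(b), also $y_k(T_k)\rightharpoonup\hat y$. By \eqref{stab}, this limit is unchanged if we drop $e_k$ and replace $f_k$ by a sufficiently close step function with values in $C_c^\infty(O;\R^d)$. Thus $y^*\to_{X(O)}\hat y$, and $\hat y\in\mathcal S$. By minimality, $\liminf\|r_k(T_k)\|\geq\|\hat y\|\geq\|y^*\|$. Therefore $\delta_k\to0$.

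\smallskip
{\it Step 3: a contradiction.}
Put $q_k=[z_k]$ and $\alpha_k=(1+|Y_k|)^m$. By \eqref{struct},
$$
|j_k|\leq C(\alpha_k|r_k|+|r_k|^{m+1}),\qquad j_k\cdot r_k\geq c(\alpha_k|r_k|^2+|r_k|^p).
$$
The function $\alpha_k$ is constant on spheres. H\"older's inequality on each sphere therefore bounds $|[j_k]|\,|[r_k]|$ by $C$ times the mean of $j_k\cdot r_k$. With \eqref{means}, this gives
$$
\int_0^{T_k}\!\!\int_I|\pa_tq_k||\pa_s^2q_k|\,ds\,dt\leq C\delta_k .
$$
The map $z\mapsto[z]$ is compact from $H^1_0$ to $C(I)$, and $[z](0)$ depends only on the values of $z$ outside $\Ba_{R_1}$. So \eqref{frozen} implies that $q_k(t,0)\to q^*(0)$ uniformly in $t$. In view of \eqref{left}, Lemma \ref{L-abp} applies to $q_k$ for large $k$.

By Proposition \ref{P-loop}(c) and the lower bound for $j_k\cdot r_k$, there are times $t_k$ with
$$
\int_{||x|-\rho_0|\leq c_0}|r_k(t_k)|^2\leq C\delta_k\to0 .
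$$
Along a subsequence, $q_k(t_k)\to\bar q$ in $C(I)$. By \eqref{means}, $\bar q$ is affine near $s_0$. By Lemma \ref{L-abp}, and since $M^*>\kappa$, we have $\max_I(\bar q(s)-\sigma s)=M^*(\sigma)$ for all $\sigma\in\Sigma$. Differentiability at $\sigma_0$ then shows that $s_0$ is the only maximizer of $\bar q(s)-\sigma_0s$. This is impossible for a function that is affine near the interior point $s_0$. Hence the spherical means of $z^*$ about $x_1$ are constant.

\smallskip
{\it Step 4: conclusion.}
We finish with the classical uniqueness argument for spherical means. Now take $x_0$ as the origin. Let $\mathcal P$ be the class of $\varphi\in C^\infty(\R)$ that vanish in a neighbourhood of $[R^2,\infty)$. For $\varphi\in\mathcal P$ and almost all $x_1$ near $0$,
$$
\langle y^*,\varphi(|\cdot-x_1|^2)\rangle=\int z^*\,\Delta\big(\varphi(|\cdot-x_1|^2)\big)=0 .
$$
The left-hand side is smooth in $x_1$. So $y^*$ annihilates every derivative
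$$
\pa^\alpha\big(\varphi(|x|^2)\big)=(2x)^\alpha\varphi^{(|\alpha|)}(|x|^2)+\sum_{|\beta|<|\alpha|}x^\beta\varphi_\beta(|x|^2),\qquad\varphi_\beta\in\mathcal P .
$$
Differentiation maps $\mathcal P$ onto itself. By induction on $|\alpha|$, $y^*$ annihilates $x^\alpha\varphi(|x|^2)$ for all $\alpha$ and all $\varphi\in\mathcal P$. Polynomials are dense in $C^1(\overline\Ba)$, so $y^*=0$ in $\Ba$.
\end{proof}

\begin{prop}\label{P-all}
$G(X(\cO))=H$.
\end{prop}

\begin{proof}
Let $O\subset D$ be open and connected, and let $x_0\in O$. Write $\Ba^\rho=\Ba_\rho(x_0)$ and $P_\rho=P_{\Ba^\rho}$. Suppose that $\overline{\Ba^R}\subset D$ and $O\not\subset\overline{\Ba^R}$. We claim that
\begin{equation}\label{step}
H_{\Ba^R}\subset G(X(O)).
\end{equation}

Let $L$ be the closed span of $X(O)$ and of the spaces $P_\rho X(O)$, $0<\rho\leq R$. Take $R\geq\rho_1>\dots>\rho_k>0$ and $g_0,\dots,g_k\in X(O)$. Starting from any $y$, apply $P_R$. Then, for $i=1,\dots,k$, add $g_i$ and apply $P_{\rho_i}$. Finally add $g_0$. These moves are allowed by Proposition \ref{P-sweep} and Lemma \ref{L-sat}(a). Since $P_{\rho'}P_\rho=P_\rho$ for $\rho'\leq\rho$, the result is $P_Ry+g_0+\sum_{i\geq1}P_{\rho_i}g_i$. Hence $y\to_{X(O)}P_Ry+\ell$ for all $\ell\in L$. As $y-P_Ry\in H_{\Ba^R}$, claim \eqref{step} will follow from $H_{\Ba^R}\subset L$.

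Let $w\perp L$. Then $w$ and all $P_\rho w$ vanish in $O$. Write $w-P_\rho w=\Delta k_\rho$ with $k_\rho\in H^1_0(\Ba^\rho)$. The function $k_\rho$ is harmonic in $O$ and vanishes in the non-empty open set $O\setminus\overline{\Ba^R}$. So it vanishes in $O$. Next, $k_R-k_\rho$ is harmonic in $\Ba^\rho$ and vanishes near $x_0$, so $k_R=k_\rho$ in $\Ba^\rho$. Thus $k_R$ has zero trace on $\pa\Ba^\rho$ for every $\rho\leq R$, and $k_R=0$. This means that $w\perp H_{\Ba^R}$, and \eqref{step} is proved.

We may assume that $\cO$ is a ball. Put $G=G(X(\cO))$. Let $O$ be the union of all connected open sets $O'$ with $\cO\subset O'\subset D$ and $X(O')\subset G$. Then $O$ is connected, and $X(O)\subset G$ by a partition of unity. If $O\neq D$, there is $x\in\pa O\cap D$. Choose $R$ with $3R<{\rm dist}(x,\pa D)$ and $2R<{\rm diam}\,\cO$, and choose $x_0\in O\cap\Ba_R(x)$. By \eqref{step} and Lemma \ref{L-sat}(b), $X(O\cup\Ba_R(x_0))\subset G$. This contradicts $x\notin O$. Therefore $O=D$. Since $X(D)$ is dense in $H$, we get $G=H$.
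\end{proof}

\begin{proof}[Proof of Theorem \ref{T-app}]
By Lemma \ref{L-reg}, we may assume that $F$ is non-degenerate. Lemma \ref{L-kal}, Proposition \ref{P-all} and Lemma \ref{L-sat}(b) give $G(X_0)=H$. By Lemma \ref{L-sync}, there is $\lambda$ such that, under the control $\lambda\chi b$, all solutions are within $\eps/3$ of $\bar y_\lambda$ for $t\geq T/2$. Since $\bar y_\lambda\to_{X_0}y^T$, some control of duration $T'<T/2$ takes $\bar y_\lambda$ to within $\eps/3$ of $y^T$. Use the first control on $[0,T-T']$ and the second afterwards. By \eqref{contr}, $\|y(T)-y^T\|\leq2\eps/3$ for every $y^0$. A small change of the control in $L^1(0,T;L^2)$ makes it smooth and compactly supported.
\end{proof}

\section{Stochastic nonlinear control problem with a random matrix}

Let $(\Omega,\mathcal F,\mathcal F_t,\mathbf P)$ be a filtered probability space satisfying the usual conditions, with an $l$-dimensional Wiener process $W$. Let $\Theta$ be a compact set of symmetric positive definite matrices. Let $A$ be an $\mathcal F_0$-measurable random matrix with values in $\Theta$ and law $\nu$. We consider
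\begin{equation}\label{spde}
dy=\Big(\Delta\big((\mu+|y|^2)^{m/2}Ay\big)+Bu1_\cO\Big)dt+Z\,dW,\qquad y(0)=y^0\in L^2(\Omega,\mathcal F_0;H).
\end{equation}
The matrix $B$ is deterministic. The process $Z$ is given and is not a control. It is progressively measurable with values in $H^l$, and $\mathbf E\int_0^T\|Z\|^2dt<\infty$. After the substitution $\tilde y=A^{-1/2}y$, the drift is monotone and coercive. Hence \eqref{spde} has a unique variational solution, and It\^o's formula for the squared norm applies \cite[Theorems 4.2.4 and 4.2.5]{PR}. We assume:
\begin{itemize}
\item[(iv)] Condition \eqref{kalman} holds for $\nu$-almost every $A$, and the map $A\mapsto(B^{\rm T}A^kB)_{k\geq1}$ is injective on $\Theta$.
\end{itemize}
The second requirement excludes distinct matrices $A$ and $UAU^{\rm T}$ with $U$ orthogonal and $UB=B$. For such a pair, and $y^0=Z=0$, the two solutions are $y$ and $Uy$ whatever the control.

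\begin{thm}\label{T-stoch}
Let $m>0$ and $\mu\geq0$, and assume (iv). For all $T,\eps>0$ and $y^T\in L^2(\Theta,\nu;H)$ there is a deterministic control $u\in C_c^\infty((0,T)\times\cO;\R^n)$ such that, for every initial state, the solution of \eqref{spde} satisfies
$$
\mathbf E\|y(T)-y^T(A)\|^2<\eps^2 .
$$
In particular, $\|\mathbf Ey(T)-y^T\|<\eps$ when the target is deterministic.
\end{thm}

We first need an algebraic lemma, which replaces condition (iii).

\begin{lem}\label{L-alg}
Assume (iv). Let $E$ be a closed subspace of $C(\Theta;\R^d)$ that contains the constants in $\Ran B$ and is stable under $e\mapsto|e|^mAe$. Then $E$ is dense in $L^2(\Theta,\nu;\R^d)$.
\end{lem}

\begin{proof}
Fix a unit vector $v\in\Ran B$, and put $R=I+mvv^{\rm T}$. Differentiating $e\mapsto|e|^mAe$ at $v$, we see that $E$ is stable under multiplication by $AR$. The constant matrix $R^{1/2}$ conjugates $AR$ to a symmetric matrix whose spectrum lies in a fixed compact subset of $(0,\infty)$. So $(AR)^{-1}$ is a uniform limit of polynomials in $AR$, and it preserves $E$. Thus $E$ is stable under $e\mapsto R^{-1}|e|^me$.

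Write $z=z_0v+z'$ with $z'\perp v$, and define
$$
z\circ w=\Big(z_0w_0+\frac{z'\cdot w'}{m+1}\Big)v+z_0w'+w_0z' .
$$
The coefficients of $s^2$ and $s^3$ in the Taylor expansion of $R^{-1}|v+sz|^m(v+sz)$ are
$$
\frac m2\,z\circ z\qquad\text{and}\qquad\frac{m(m-1)}6\,z\circ(z\circ z)+\frac{m(m+2)}{3(m+1)}\,|z'|^2z' .
$$
For $z\in E$ both belong to $E$. By polarization $E$ is stable under $\circ$, and hence $w=|z'|^2z'\in E$. The odd $\circ$-powers of $w$ are positive multiples of $|w|^{2j}w$. Approximating $t^{1/3}$ uniformly by odd polynomials, we get $z'\in E$. Hence also $z_0v\in E$.

Let $\mathcal C=\{h\in C(\Theta):hv\in E\}$. Since $(hv)\circ z=hz$, this is a closed algebra containing the constants, and $\mathcal CE\subset E$. For $z,w\in E$, it contains $z_0$ and $z'\cdot w'$, and therefore $z\cdot w$. Since $Av\in E$, we have $Az=ARz-mz_0Av\in E$ for every $z\in E$. So the columns of all $A^kB$ lie in $E$, and the entries of all $B^{\rm T}A^kB$ lie in $\mathcal C$. By (iv) and the Stone--Weierstrass theorem, $\mathcal C=C(\Theta)$.

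A function orthogonal to $E$ in $L^2(\nu)$ is consequently, at almost every $A$, orthogonal to the columns of all $A^kB$. It vanishes by \eqref{kalman}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-stoch}]
For each $A\in\Theta$ we use the scalar product $A^{-1}y\cdot z$ on $\R^d$. The resulting norms are uniformly equivalent. The constants in \eqref{struct}--\eqref{decay} and in Lemmas \ref{L-reg} and \ref{L-sync} can be chosen uniformly on $\Theta$.

\smallskip
{\it Step 1: removing the noise and the degeneracy.}
Put $u=0$ on $[0,T-\tau]$. On $[T-\tau,T]$, let $\hat y$ solve the equation without noise, with the same control as $y$ and with $\hat y(T-\tau)=y(T-\tau)$. By It\^o's formula and monotonicity,
$$
\mathbf E\|y(T)-\hat y(T)\|^2\leq C\,\mathbf E\int_{T-\tau}^T\|Z\|^2dt .
$$
For small $\tau$ this is small, independently of the control and the initial state. We may therefore assume that $Z=0$. By Lemma \ref{L-reg}, we may also replace the nonlinearity by a non-degenerate one, $F_A$, which depends continuously on $A$ and has the same limit $|y|^mAy$.

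\smallskip
{\it Step 2: saturation for the whole family.}
Regard the equations for all $A\in\Theta$ as one equation in $\mathbf H=L^2(\Theta,\nu;H)$, with $\mathbf V=L^p(\Theta\times D;\R^d)$ in place of $V$. Define $\to_X$ and $\mathbf G(X)$ in this space as before. The space $X_0$ consists of the same sources as before, which do not depend on $A$.

Estimates \eqref{contr} and \eqref{stab} hold in $\mathbf H$, by integration with respect to $\nu$. The proof of Lemma \ref{L-sat} uses only these estimates, \eqref{struct}, (ii) and the density of $V$ in $H$. It therefore applies in $\mathbf H$. In part (c) we take $g=e(A)\Delta\varphi(x)$, with $e\in C(\Theta;\R^d)$ and $\varphi\in C_c^\infty(\cO)$. As in Lemma \ref{L-kal}, the closed space
$$
E=\{e\in C(\Theta;\R^d):\ e\Delta\varphi\in\mathbf G(X_0)\text{ for all }\varphi\in C_c^\infty(\cO)\}
$$
contains $\Ran B$ and is stable under $e\mapsto|e|^mAe$. By Lemma \ref{L-alg}, $\mathbf G(X_0)$ contains the space $\mathbf X$ of all simple Borel functions $\Theta\to X(\cO)$.

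\smallskip
{\it Step 3: sources that depend on $A$.}
Let $w^0,w^1\in C(\Theta;V)$ and $\delta>0$. By \eqref{stab}, there is $t_0\in(0,\delta)$ such that, for all $A$, the free solution starting from $w^1(A)$ stays within $\delta$ of it on $[0,t_0]$.

Fix $A\in\Theta$. Proposition \ref{P-all}, which needs no rank condition, gives a step function with values in $X(\cO)$ that takes $w^0(A)$ to within $\delta$ of $w^1(A)$ in a time less than $t_0$. Extend it by zero to $[0,t_0]$. The corresponding solution $y$ has error less than $2\delta$ at time $t_0$. It solves the equation for another matrix $A'$ with $f=F_A(y)-F_{A'}(y)$, which tends to $0$ in $L^{p'}$ as $A'\to A$. By \eqref{stab}, the same source takes $w^0(A')$ to within $3\delta$ of $w^1(A')$ for all $A'$ near $A$.

By compactness of $\Theta$, finitely many such sources suffice. Together they form a step function with values in $\mathbf X$. Hence $w^0\to_{\mathbf X}w^1$. By Step 2, Lemma \ref{L-sat}(b) and density, $w^0\to_{X_0}w^1$ for all $w^0,w^1\in\mathbf H$.

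\smallskip
{\it Step 4: conclusion.}
Let $\delta>0$. By Lemma \ref{L-sync}, a control $\lambda\chi b$ brings every initial state to within $\delta$ of $\bar y_\lambda(A)$, for all $A\in\Theta$ and $t\geq T/2$. By Step 3, a deterministic control of duration $T'<T/2$ takes $\bar y_\lambda$ to some $w\in\mathbf H$ with $\|w-y^T\|_{\mathbf H}<\delta$. Use the first control on $[0,T-T']$ and the second afterwards. By \eqref{contr}, $\|y(T)-w(A)\|\leq\delta$ almost surely. So $\mathbf E\|y(T)-y^T(A)\|^2\leq C\delta^2$. It remains to take $\delta$ small and to smooth the control in time.
\end{proof}

\section{An application to population dynamics}

Consider $d$ species that disperse faster where the habitat is more crowded, in the spirit of \cite{SKT}. Suppose that a single non-selective intervention $u$ acts on all of them in the region $\cO$:
\begin{equation}\label{pop}
\pa_ty_i=k_i\,\Delta\big((\mu+|y|^2)^{m/2}y_i\big)+u1_\cO,\qquad i=1,\dots,d .
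\end{equation}
Here $k_i>0$ is the motility of the $i$-th species. This is \eqref{model} with $A={\rm diag}(k_1,\dots,k_d)$ and $B=(1,\dots,1)^{\rm T}$.

\begin{cor}
Let $m>0$ and $T>0$.
\begin{itemize}
\item[(a)] For $\mu>0$, system \eqref{pop} is null controllable in time $T$ if and only if the $k_i$ are pairwise distinct. For $\mu\geq0$, the same condition characterizes approximate controllability.
\item[(b)] Let $\mu\geq0$. Let the motilities be $\mathcal F_0$-measurable, with $k_-\leq k_1<\dots<k_d\leq k_+$ almost surely for constants $k_\pm>0$. Then the conclusion of Theorem \ref{T-stoch} holds for \eqref{pop}, with or without additive noise.
\end{itemize}
\end{cor}

\begin{proof}
The Kalman matrix is the Vandermonde matrix of $k_1,\dots,k_d$, so (a) follows from Corollary \ref{C-main}. For (b), let $\Theta$ consist of the diagonal matrices with $k_-\leq k_1\leq\dots\leq k_d\leq k_+$. The power sums $B^{\rm T}A^jB=\sum_ik_i^j$ determine the ordered motilities, so (iv) holds.
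\end{proof}

In (b), one scalar control chosen without knowledge of the realized motilities brings all species close, in mean square, to independently prescribed profiles. These profiles may depend on all the motilities. The nonlinear coupling is essential for this: when $m=0$ and $y^0=Z=0$, the component $y_1$ cannot depend on $k_2,\dots,k_d$.

\begin{rem}
The controlled trajectories are allowed to change sign, and we make no claim under the constraint $y_i\geq0$. Exact null controllability is proved only in the non-degenerate case. The Borsuk--Ulam arguments rely on the oddness of $F$, and we do not know whether this assumption can be removed for systems. They also give no explicit formula for the control.
\end{rem}

\end{document}
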